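# Sharp Thresholds for Approximating Quadratic Optimization Problems over the Cube and its Central Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming approximates the maximum of a quadratic form over a central section of the $n$-dimensional cube within a factor $2\ln n+O(1)$. We prove that no polynomial-time algorithm achieves the factor $(2-\epsilon)\ln n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. This holds already for the squared Euclidean norm, and also for indefinite forms over the whole cube. For forms with zero diagonal over $\{-1,1\}^n$ the threshold is half as large: we give a deterministic algorithm with factor $\ln n+O(\ln\ln n)$, and exclude $(1-\epsilon)\ln n$ under the same assumption. This sharpens the $(\log n)^{1-o(1)}$ hardness result of Minzer and Zheng. We also show, unconditionally, that the Grothendieck constant of the complete graph on $n$ vertices is $(1+o(1))\ln n$.

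**Key words:** Approximation algorithms; Nonconvex quadratic optimization; Semidefinite programming; Inapproximability; Diameter of polytopes; Grothendieck constant

## 1. Introduction

A central section of the cube is a polytope of the form

$$P=\{\mathbf x\in[-1,1]^n : B\mathbf x=\mathbf o\}.$$

Up to a linear isomorphism, every polytope that is symmetric about the origin and has $2n$ facets is of this form. We consider the global optimization problem

$$p^*:=\min\{\mathbf x^\top Q\mathbf x+2\mathbf c^\top\mathbf x : \mathbf x\in P\}, \tag{1}$$

its homogeneous version

$$\max\{\mathbf x^\top A\mathbf x : \mathbf x\in P\}, \tag{2}$$

and the Boolean problem

$$\max\{\mathbf x^\top A\mathbf x : \mathbf x\in\{-1,1\}^n\},\qquad \operatorname{diag}A=\mathbf o. \tag{3}$$

All data are rational, and $Q$ and $A$ are symmetric but may be indefinite.

Bomze and de Klerk [7] showed that quadratic optimization over the simplex has a polynomial-time approximation scheme. In Section 4.1 of their paper they contrast this with two facts about sections of the cube. General sections admit no such scheme unless $\mathrm P=\mathrm{NP}$ [4], and semidefinite programming (SDP) gives relative accuracy $1-\Omega(1/\log n)$ for a special class of sections. We use the formulation of the latter result given by Nesterov [19], in which the sections are central. Logarithmic guarantees for (2) and (3) are also proved in [18, 11].

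In this paper we determine the best guarantee that any polynomial-time algorithm can give for each of these problems, including the leading constant. The lower bounds rest on a standard complexity assumption.

### 1.1. PRELIMINARIES; MEASURES OF APPROXIMATION

Let $\omega\geqslant0$ be the optimal value of (2) or (3). An algorithm has *ratio* $\rho=\rho(n)$ if, for all large $n$, it returns a number $\psi$ with $\omega/\rho\leqslant\psi\leqslant\omega$. Our algorithms also return a feasible point with value $\psi$. Our lower bounds do not require this.

For (1), let $\bar p$ be the maximum of the objective over $P$. As in [7], a number $\psi$ has *relative accuracy* $\mu$ if $|\psi-p^*|\leqslant\mu(\bar p-p^*)$, and it is *implementable* if $\psi\geqslant p^*$.

The SDP relaxation of (2) is

$$S:=\max\{\langle A,X\rangle : X\succeq0,\ BX=0,\ X_{ii}\leqslant1\ \ (i=1,\dots,n)\}. \tag{4}$$

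With $B=0$ it is also the relaxation of (3). The supremum of $S/\omega$ over the nonzero instances of (3) is the *Grothendieck constant of the complete graph*, denoted by $K_n$.

Our complexity assumption is the one used in Feige's threshold theorem for set cover [12]:

$$\mathrm{NP}\not\subseteq\mathrm{DTIME}\big(n^{O(\log\log n)}\big). \tag{H}$$

We use the PCP theorem in the following form. A *formula* is a conjunction of clauses, each on three distinct variables. Call it *far from satisfiable* if every assignment violates at least $1/9$ of its clauses.

**THEOREM 1.1** (Håstad [14]). *It is NP-hard to distinguish satisfiable formulas from formulas that are far from satisfiable.*

We write $I$ for the identity matrix and $E_R$ for the $R\times R$ matrix of ones.

### 1.2. MAIN RESULTS

**THEOREM 1.2.** *There are deterministic polynomial-time algorithms that achieve*

*(a) ratio $2\ln n+O(1)$ for (2), and an implementable approximation of (1) with relative accuracy $1-1/(2\ln n+O(1))$;*

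*(b) ratio $\ln n+O(\ln\ln n)$ for (3).*

*Both ratios hold with respect to the SDP value $S$.*

Part (a) is essentially due to Nemirovski, Roos and Terlaky [18]. We include its short proof because part (b) builds on it.

**THEOREM 1.3.** *Assume (H), and fix $\epsilon\in(0,1)$. No deterministic polynomial-time algorithm achieves*

*(a) ratio $(2-\epsilon)\ln n$ for the instances of (2) with $A=I$;*

*(b) ratio $(2-\epsilon)\ln n$ for the instances of (2) with $B=0$;*

*(c) ratio $(1-\epsilon)\ln n$ for (3).*

**THEOREM 1.4.** $K_n=(1+o(1))\ln n$.

The idea behind Theorem 1.3 is as follows. Impose about $e^h$ constraints $|\mathbf s^\top\mathbf u|\leqslant1$, where each $\mathbf s$ is a sign vector. Every standard basis vector $\mathbf u$ satisfies them. If the sign vectors are well chosen, then a feasible vector without dominant entries has squared length at most about $1/(2h)$. It therefore suffices to encode a formula by a linear subspace of block vectors, such that satisfying assignments give basis vectors as blocks, while for a formula far from satisfiable the dominant entries are negligible. Section 2 constructs the subspace and the sign vectors.

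## 2. Flat subspaces and sign vectors

### 2.1. SUBSPACES ASSOCIATED WITH FORMULAS

We regard $\mathbf u\in\mathbb R^{\mathcal I\times\mathcal J}$ as a family of *blocks* $\mathbf u_i\in\mathbb R^{\mathcal J}$, $i\in\mathcal I$.

**DEFINITION 2.1.** A subspace $W\subseteq\mathbb R^{\mathcal I\times\mathcal J}$ is *$\eta$-flat* if

$$\sum_i\|\mathbf u_i\|_4^4\leqslant\eta\sum_i\|\mathbf u_i\|_2^4\qquad\text{for all }\mathbf u\in W.$$

Let $F$ be a formula with $m$ clauses. Give each clause $i$ a block $\mathbf u_i\in\mathbb R^7$, indexed by the seven assignments $\alpha$ to its variables that satisfy it. Let $W_F$ consist of those $\mathbf u$ for which there are real numbers $\tau$ and $\tau_v$, one for each variable $v$, such that

$$\sum_\alpha u_i(\alpha)=\tau,\qquad\sum_{\alpha:\ \alpha(v)=1}u_i(\alpha)=\tau_v \tag{5}$$

for every clause $i$ and every variable $v$ of that clause. This is a linear subspace.

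**LEMMA 2.1.** *If $F$ is satisfiable, then $W_F$ contains a vector all of whose blocks are standard basis vectors. If $F$ is far from satisfiable, then $W_F$ is $\eta_0$-flat, where $\eta_0=1-10^{-8}$.*

*Proof.* For the first assertion, let each block indicate the restriction of a fixed satisfying assignment.

For the second, take $\mathbf u\in W_F$ and declare $v$ true if and only if $|\tau_v|>|\tau|/2$. For a given block let $a\geqslant b$ be the two largest absolute values of its entries. Call the block *peaked* if $a>24b$.

Consider a peaked block, with largest entry at $\alpha$. By (5), $|\tau|\geqslant a-6b$, and hence $|\tau|>18b$ and $|\tau|>3a/4$. If $\alpha(v)=0$, then $|\tau_v|\leqslant6b<|\tau|/3$. If $\alpha(v)=1$, then $|\tau-\tau_v|\leqslant6b<|\tau|/3$. So our assignment agrees with $\alpha$ and satisfies the clause. It follows that at least $m/9$ blocks are not peaked.

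A peaked block has $\|\mathbf u_i\|_2^2\leqslant a^2+6b^2\leqslant2\tau^2$, whereas every block has $\|\mathbf u_i\|_2^2\geqslant\tau^2/7$. The blocks that are not peaked therefore carry at least the fraction $1/(1+8\cdot196)=1/1569$ of $\sum_i\|\mathbf u_i\|_2^4$. Each of them satisfies

$$\|\mathbf u_i\|_2^4-\|\mathbf u_i\|_4^4\geqslant2a^2b^2\geqslant\frac{a^4}{288}\geqslant\frac{\|\mathbf u_i\|_2^4}{288\cdot49}.$$

The left-hand side is nonnegative for all other blocks, and $1569\cdot288\cdot49<10^8$. □

For subspaces $W\subseteq\mathbb R^{\mathcal I\times\mathcal J}$ and $W'\subseteq\mathbb R^{\mathcal I'\times\mathcal J'}$, we index the blocks of $W\otimes W'$ by $\mathcal I\times\mathcal I'$.

**LEMMA 2.2.** *If $W$ is $\eta$-flat and $W'$ is $\eta'$-flat, then $W\otimes W'$ is $\eta\eta'$-flat.*

*Proof.* Let $Y\in W\otimes W'$, and put $\mathbf y_{ii'j'}=[Y(i,j,i',j')]_{j\in\mathcal J}$. For fixed $(i',j')$, these vectors are the blocks of an element of $W$. Hence

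$$\sum_{i,j,i',j'}Y(i,j,i',j')^4\leqslant\eta\sum_{i,i',j'}\|\mathbf y_{ii'j'}\|_2^4. \tag{6}$$

Now fix $i$, and let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^{\mathcal J}$. The array $Z(i',j')=\mathbf g^\top\mathbf y_{ii'j'}$ lies in $W'$. We have $\mathbb E\,Z(i',j')^4=3\|\mathbf y_{ii'j'}\|_2^4$ and so, by the Cauchy–Schwarz inequality,

$$\mathbb E\,Z(i',j')^2Z(i',k')^2\leqslant3\|\mathbf y_{ii'j'}\|_2^2\,\|\mathbf y_{ii'k'}\|_2^2 .$$

Take expectations in the flatness inequality for $Z$ and cancel the factor 3. This gives

$$\sum_{i',j'}\|\mathbf y_{ii'j'}\|_2^4\leqslant\eta'\sum_{i'}\Big(\sum_{j'}\|\mathbf y_{ii'j'}\|_2^2\Big)^2 .$$

The inner sum on the right is the squared norm of block $(i,i')$ of $Y$. Sum over $i$ and use (6). □

### 2.2. SHORT LISTS OF SIGN VECTORS

Throughout this subsection $\delta\in(0,1/10]$ is a fixed rational number, and $h$ is an integer that is sufficiently large in terms of $\delta$. Implied constants may depend on $\delta$. We begin with a standard moderate deviation estimate.

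**LEMMA 2.3.** *Let $\mathbf a\in\mathbb R^d$ satisfy $\|\mathbf a\|_2=1$ and $\|\mathbf a\|_4^4\leqslant\delta/h$. If $\boldsymbol\zeta$ is uniform on $\{-1,1\}^d$, then*

$$\Pr\big[\boldsymbol\zeta^\top\mathbf a\geqslant(1-\delta)\sqrt{2h}\,\big]\geqslant e^{-(1+\delta)h}.$$

*Proof.* Put $\theta=\sqrt{2h}$ and $Z=\boldsymbol\zeta^\top\mathbf a$. Consider the tilted distribution with density $e^{\theta Z}/\prod_j\cosh(\theta a_j)$. Under it the signs remain independent, and $Z$ has variance at most 1 and mean $\sum_ja_j\tanh(\theta a_j)$.

Since $x-x^3/3\leqslant\tanh x\leqslant x$ for $x\geqslant0$, this mean lies between $(1-2\delta/3)\theta$ and $\theta$. By Chebyshev's inequality, the event $(1-\delta)\theta\leqslant Z\leqslant\theta+2$ has tilted probability at least $3/4$. Because $\ln\cosh x\geqslant x^2/2-x^4/12$, its original probability is at least

$$\tfrac34\,e^{-\theta(\theta+2)}\prod_j\cosh(\theta a_j)\geqslant\tfrac34\exp\big(-h-2\sqrt{2h}-\delta h/3\big)\geqslant e^{-(1+\delta)h}.\qquad\square$$

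**THEOREM 2.1.** *Given $h$ and a positive integer $\Gamma$, one can construct deterministically, in time $(\Gamma e^h)^{O(1)}$, a list $\mathcal S$ of at most $\Gamma^6e^{(1+2\delta)h}$ vectors in $\{-1,1\}^\Gamma$, with repetitions allowed, such that for every $\mathbf u\in\mathbb R^\Gamma$:*

*(i) the average of $(\mathbf s^\top\mathbf u)^2$ over $\mathbf s\in\mathcal S$ equals $\|\mathbf u\|_2^2$;*

*(ii) if $\|\mathbf u\|_4^4\leqslant h^{-2}\|\mathbf u\|_2^4$, then $\max_{\mathbf s\in\mathcal S}\mathbf s^\top\mathbf u\geqslant(1-4\delta)\sqrt{2h}\,\|\mathbf u\|_2$.*

*Proof.* Let $d$ be a power of two with $20h/\delta\leqslant d<40h/\delta$. We first work in dimension $d$, and then reduce dimension $\Gamma$ to $d$ by hashing.

Put $q=\lceil d/(\delta\sqrt h)\rceil$ and

$$\mathcal U=\{\mathbf a\in q^{-1}\mathbb Z^d : 1-2\delta\leqslant\|\mathbf a\|_2\leqslant2,\ \|\mathbf a\|_4^4\leqslant8/d\}.$$

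For $\mathbf a\in\mathcal U$, the integer vector $q\mathbf a$ has $\ell_1$-norm at most $2q\sqrt d=O(d)$. So $\mathcal U$ has $2^{O(d)}$ elements and can be listed in time $2^{O(d)}$.

Say that $\boldsymbol\zeta\in\{-1,1\}^d$ *covers* $\mathbf a$ if $\boldsymbol\zeta^\top\mathbf a\geqslant(1-3\delta)\sqrt{2h}$. Every $\mathbf a\in\mathcal U$ satisfies $\|\mathbf a\|_4^4/\|\mathbf a\|_2^4\leqslant20/d\leqslant\delta/h$. By Lemma 2.3, it is covered by at least the fraction $e^{-(1+\delta)h}$ of all sign vectors. Hence, for any subset of $\mathcal U$, some sign vector covers at least this fraction of the subset. The greedy algorithm thus finds, in time $2^{O(d)}$, a set $\mathcal Z$ of $O(d)\,e^{(1+\delta)h}$ sign vectors that covers all of $\mathcal U$.

Next identify $1,\dots,\Gamma$ with distinct elements of the field of order $2^k$, where $2^k$ is the least power of two that is at least $\max\{\Gamma,d\}$. Let $\xi_i\in\{-1,1\}$ be determined by the first bit of the value at $i$ of a uniformly random polynomial of degree at most 3. Let $\varphi(i)\in\{1,\dots,d\}$ be determined by the first $\log_2d$ bits of the value at $i$ of an independent random polynomial of degree at most 1. Then the $\xi_i$ are uniform and 4-wise independent, and the $\varphi(i)$ are uniform and pairwise independent.

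Let $\mathcal S$ list the vectors with entries $s_i=\xi_i\zeta_{\varphi(i)}$, for all $2^{6k}$ pairs of polynomials and all $\boldsymbol\zeta\in\mathcal Z$. Its length is at most $(2\Gamma d)^6|\mathcal Z|\leqslant\Gamma^6e^{(1+2\delta)h}$. Pairwise independence of the $\xi_i$ gives (i).

For (ii), let $\|\mathbf u\|_2=1$ and $\|\mathbf u\|_4^4\leqslant h^{-2}\leqslant1/d$. Define $\mathbf b\in\mathbb R^d$ by $b_j=\sum_{i:\varphi(i)=j}\xi_iu_i$, so that $\mathbf s^\top\mathbf u=\boldsymbol\zeta^\top\mathbf b$. Expanding gives

$$\mathbb E\big(\|\mathbf b\|_2^2-1\big)^2=\frac4d\sum_{i<i'}u_i^2u_{i'}^2\leqslant\frac2d,\qquad\mathbb E\|\mathbf b\|_4^4\leqslant\|\mathbf u\|_4^4+\frac3d\leqslant\frac4d .$$

By Markov's inequality, some pair of polynomials gives both $\big|\|\mathbf b\|_2^2-1\big|\leqslant\delta$ and $\|\mathbf b\|_4^4\leqslant8/d$. Round the entries of this $\mathbf b$ towards zero to obtain $\mathbf a\in q^{-1}\mathbb Z^d$. Then

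$$\|\mathbf a-\mathbf b\|_2\leqslant\sqrt d/q\leqslant\delta,\qquad\|\mathbf a-\mathbf b\|_1\leqslant d/q\leqslant\delta\sqrt h .$$

In particular $\mathbf a\in\mathcal U$. If $\boldsymbol\zeta\in\mathcal Z$ covers $\mathbf a$, then

$$\boldsymbol\zeta^\top\mathbf b\geqslant(1-3\delta)\sqrt{2h}-\delta\sqrt h\geqslant(1-4\delta)\sqrt{2h}.\qquad\square$$

## 3. Approximation results

### 3.1. SDP-BASED APPROXIMATIONS

We describe the algorithms in exact arithmetic. Working with polynomially many digits costs at most a factor $1+1/n$ in the ratios. Indeed, $S$ is either zero or at least $2^{-\ell}$, with $\ell$ polynomial in the input length, and the equations can be kept exact by using a rational basis of $\ker B$.

Let $X=VV^\top$ be an optimal solution of (4). After multiplying $V$ on the right by an orthogonal matrix, we may assume that $V^\top AV$ is diagonal. For *every* sign vector $\boldsymbol\xi$, the point $\mathbf z=V\boldsymbol\xi$ then satisfies

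$$B\mathbf z=\mathbf o,\qquad\mathbf z^\top A\mathbf z=S. \tag{7}$$

For a parameter $T>0$ put $u_i=e^{-T^2/2}\cosh(Tz_i)$. If $\boldsymbol\xi$ is uniformly random, then $\mathbb E\,u_i=e^{-T^2/2}\prod_j\cosh(TV_{ij})\leqslant1$. The conditional expectations given some of the signs have a similar product form. So for any weights $w_i\geqslant0$ we can fix the signs one at a time and find $\boldsymbol\xi$ with

$$\sum_iw_iu_i\leqslant\sum_iw_i. \tag{8}$$

*Proof of Theorem 1.2(a).* Take $w_i=1$ and $T^2=2\ln(2n)$. By (8), $e^{T|z_i|}\leqslant2ne^{T^2/2}=e^{T^2}$ for all $i$. Hence $\mathbf z/T$ lies in $P$, and its value is $S/T^2$.

For (1), apply this to the form $-(\mathbf x^\top Q\mathbf x+2x_0\mathbf c^\top\mathbf x)$ on $[-1,1]\times P$. The form is affine in $x_0$ and unchanged when all variables change sign. Any feasible point can therefore be replaced by one that is at least as good and has $x_0=1$. We obtain a point of $P$ whose value $\psi$ in (1) satisfies $\psi\leqslant p^*/\rho$, where $\rho=2\ln(2n+2)$. Since $\bar p\geqslant0$, it follows that $\psi-p^*\leqslant(1-1/\rho)(\bar p-p^*)$. □

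For the Boolean problem we use $T^2\approx\ln n$ instead. Then about $\sqrt n$ entries of $\mathbf z$ may exceed $T$ in absolute value. The zero diagonal of $A$ allows us to truncate them at negligible cost.

*Proof of Theorem 1.2(b).* Let $n$ be large, and put $T^2=\ln n+4\ln\ln n$ and $M=\lceil n\ln n\rceil$. We construct points $\mathbf z^1,\dots,\mathbf z^M$ satisfying (7) by the multiplicative weights method [3].

In round $l$, let $\pi$ be the probability vector proportional to the weights $\prod_{k<l}(1+u_i^k/(2n))$. Apply (8) with $w_i=\pi_i+1/n$. This yields a point $\mathbf z^l$ with

$$\sum_iu_i^l\leqslant2n,\qquad\sum_i\pi_iu_i^l\leqslant2. \tag{9}$$

By the second inequality, the total weight grows by a factor of at most $1+1/n$ per round. At the end it is at most $ne^{M/n}\leqslant e^{2M/n}$. Since $1+x\geqslant2^x$ on $[0,1]$, the final weight of $i$ is at least $2^{\sum_lu_i^l/(2n)}$. Writing $\mathbb E$ for the average over $l=1,\dots,M$, we conclude that

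$$\mathbb E\,u_i\leqslant4/\ln2<6\qquad\text{for all }i. \tag{10}$$

Decompose each of our points as $\mathbf z=\mathbf y+\mathbf r$, where $\mathbf y$ is obtained by truncating the entries of $\mathbf z$ to $[-T,T]$. If $r_i\neq0$, then

$$\max\{1,r_i^2\}\leqslant e^{T|r_i|}=e^{T|z_i|-T^2}\leqslant2e^{-T^2/2}u_i .$$

By (9), each $\mathbf r$ has at most $4ne^{-T^2/2}$ nonzero entries. By (10), $\mathbb E\,r_i^2\leqslant12e^{-T^2/2}$. A vector $\mathbf r$ with at most $k$ nonzero entries satisfies $\mathbf r\mathbf r^\top\preceq k\operatorname{Diag}(r_1^2,\dots,r_n^2)$, by the Cauchy–Schwarz inequality. Therefore

$$\mathbb E\,\mathbf r\mathbf r^\top\preceq\kappa I,\qquad\kappa:=48ne^{-T^2}=48/\ln^4n. \tag{11}$$

By the definition of $S$,

$$\langle A,Y\rangle\leqslant\beta S\qquad\text{whenever }Y\succeq0\text{ and }Y_{ii}\leqslant\beta\text{ for all }i. \tag{12}$$

Apply (12) to $Y=\kappa I-\mathbb E\,\mathbf r\mathbf r^\top$. Since $\langle A,I\rangle=0$, this gives $\mathbb E\,\mathbf r^\top A\mathbf r\geqslant-\kappa S$.

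Next let $\gamma=\sqrt\kappa/T\leqslant1$ and $\mathbf v=\gamma\mathbf z+\mathbf r$. Then $|v_i|\leqslant\sqrt\kappa+2|r_i|$, so $\mathbb E\,v_i^2\leqslant9\kappa$ by (11). Applying (12) to $Y=\mathbb E\,\mathbf v\mathbf v^\top$ gives

$$\gamma^2S+2\gamma\,\mathbb E\,\mathbf z^\top A\mathbf r+\mathbb E\,\mathbf r^\top A\mathbf r\leqslant9\kappa S.$$

Hence $2\,\mathbb E\,\mathbf z^\top A\mathbf r\leqslant10\kappa S/\gamma=10T\sqrt\kappa\,S$. Together with (7), this shows that

$$\mathbb E\,\mathbf y^\top A\mathbf y=S-2\,\mathbb E\,\mathbf z^\top A\mathbf r+\mathbb E\,\mathbf r^\top A\mathbf r\geqslant\big(1-10T\sqrt\kappa-\kappa\big)S .$$

Here $T\sqrt\kappa=O((\ln n)^{-3/2})$. So the best of the $M$ points $\mathbf y/T\in[-1,1]^n$ has value at least $S/(T^2+o(1))$. The objective is affine in each variable, so we can move the entries of this point to $\pm1$, one at a time, without decreasing its value. □

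### 3.2. INAPPROXIMABILITY FOR CENTRAL SECTIONS

For a subspace $L\subseteq\mathbb R^n$ define

$$\nu(L)=\max\{\|\mathbf x\|_2^2/n : \mathbf x\in L\cap[-1,1]^n\}.$$

**THEOREM 3.1.** *Fix $\epsilon\in(0,1)$. Given a formula $F$ with a sufficiently large number $m$ of clauses, one can construct deterministically, in time $m^{O(\ln\ln m)}$, a rational subspace $L\subseteq\mathbb R^n$ with $n\geqslant m$ such that:*

*(a) if $F$ is satisfiable, then $L$ contains a vertex of the cube, and so $\nu(L)=1$;*

*(b) if $F$ is far from satisfiable, then $\nu(L)\leqslant1/((2-\epsilon)\ln n)$.*

*Proof.* Fix a positive rational $\delta\leqslant\epsilon/24$, and put

$$t=\Big\lceil\frac{10\ln\ln m}{\ln(1/\eta_0)}\Big\rceil,\qquad\Gamma=7^t,\qquad h=\Big\lceil\frac t\delta\ln(7^6m)\Big\rceil .$$

For large $m$ we have $h\leqslant\ln^2m$, and hence $\eta_0^t\leqslant(\ln m)^{-10}\leqslant h^{-5}$.

An element $\mathbf u$ of the tensor power $W_F^{\otimes t}$ has $m^t$ blocks $\mathbf u_i\in\mathbb R^\Gamma$. Let $\mathcal S$ be the list from Theorem 2.1. Let $L$ be the image of $W_F^{\otimes t}$ under the linear map $\mathbf u\mapsto\mathbf x$ given by

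$$x_{i,\mathbf s}=\mathbf s^\top\mathbf u_i\qquad(i=1,\dots,m^t,\ \ \mathbf s\in\mathcal S).$$

The number of coordinates satisfies

$$n=m^t|\mathcal S|\leqslant(7^6m)^te^{(1+2\delta)h}\leqslant e^{(1+3\delta)h}. \tag{13}$$

Since $e^h=m^{O(\ln\ln m)}$, a matrix $B$ with $\ker B=L$ can be computed within the stated time.

If $F$ is satisfiable, take the $t$-th tensor power of the vector in Lemma 2.1. Its blocks are standard basis vectors, so all entries of its image are $\pm1$. This proves (a).

Now let $F$ be far from satisfiable, and let $\mathbf x\in L\cap[-1,1]^n$ be the image of $\mathbf u$. By Theorem 2.1(i),

$$\|\mathbf u_i\|_2\leqslant1\quad\text{for all }i,\qquad\frac{\|\mathbf x\|_2^2}n=\frac1{m^t}\sum_i\|\mathbf u_i\|_2^2 .$$

By Lemmas 2.1 and 2.2, the subspace $W_F^{\otimes t}$ is $\eta_0^t$-flat. Thus $m^{-t}\sum_i\|\mathbf u_i\|_4^4\leqslant h^{-5}$.

If a block satisfies the hypothesis of Theorem 2.1(ii), then $\|\mathbf u_i\|_2^2\leqslant1/(2h(1-4\delta)^2)$, because $|x_{i,\mathbf s}|\leqslant1$ for all $\mathbf s$. Every other block satisfies $\|\mathbf u_i\|_2^2\leqslant h\|\mathbf u_i\|_4^2$. Averaging over the blocks and using the Cauchy–Schwarz inequality, we obtain for large $m$

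$$\frac{\|\mathbf x\|_2^2}n\leqslant\frac1{2h(1-4\delta)^2}+h\cdot h^{-5/2}\leqslant\frac1{2h(1-9\delta)} .$$

Finally, (13) gives $2h(1-9\delta)\geqslant2(1-12\delta)\ln n\geqslant(2-\epsilon)\ln n$. □

### 3.3. ELIMINATING THE EQUATIONS AND THE DIAGONAL

Let $L\subseteq\mathbb R^n$ be a subspace, with $n\geqslant3$, and let $\Pi$ be the orthogonal projection onto $L$. Put

$$\lambda=n\lceil\ln n\rceil^2,\qquad R=\lambda\lceil\ln n\rceil^2,\qquad A_L=\frac1n\big(\Pi-\lambda(I-\Pi)\big).$$

Let $\tilde A_L$ be obtained from $R^{-2}A_L\otimes E_R$ by setting the diagonal to zero. Its order is

$$N=nR=n^2\lceil\ln n\rceil^4,\qquad\text{so that }\ln N=(2+o(1))\ln n. \tag{14}$$

If $L$ is rational, both matrices can be computed in polynomial time. The squaring of the dimension in (14) accounts for the factor 2 between the two thresholds.

**LEMMA 3.1.** *Let $\omega$ be the maximum of $\mathbf x^\top A_L\mathbf x$ over $[-1,1]^n$, and let $\tilde\omega$ be the optimal value of (3) for $\tilde A_L$. Then:*

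*(a) $\nu(L)\leqslant\omega\leqslant(1+1/\ln n)^2\,\nu(L)$;*

*(b) $\tilde\omega\leqslant\omega+1/\ln^2n$;*

*(c) if $L$ contains a vertex of the cube, then $\tilde\omega\geqslant1-1/\ln^2n$;*

*(d) if $X\succeq0$ has range in $L$ and $X_{ii}\leqslant1$ for all $i$, then the SDP value for $\tilde A_L$ is at least $\operatorname{Tr}(X)/n-1/\ln^2n$.*

*Proof.* The first inequality in (a) is immediate. For the second, let $\mathbf x\in[-1,1]^n$ have $\mathbf x^\top A_L\mathbf x>0$. Then $\lambda\|\mathbf x-\Pi\mathbf x\|_2^2<\|\Pi\mathbf x\|_2^2\leqslant n$, and so $\|\Pi\mathbf x\|_\infty\leqslant1+1/\ln n$. Hence

$$\mathbf x^\top A_L\mathbf x\leqslant\|\Pi\mathbf x\|_2^2/n\leqslant(1+1/\ln n)^2\,\nu(L).$$

The diagonal entries of $A_L$ have absolute value at most $\lambda/n$. The absolute values of the entries deleted from $R^{-2}A_L\otimes E_R$ therefore sum to at most $\lambda/R\leqslant1/\ln^2n$.

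A vector $\tilde{\mathbf x}\in\{-1,1\}^N$ consists of $n$ groups of $R$ entries. If $\mathbf x\in[-1,1]^n$ lists the group averages, it follows that

$$\big|\tilde{\mathbf x}^\top\tilde A_L\tilde{\mathbf x}-\mathbf x^\top A_L\mathbf x\big|\leqslant1/\ln^2n .$$

This gives (b) and (c). For (d), use the feasible matrix $X\otimes E_R$ and the identity $\langle A_L,X\rangle=\operatorname{Tr}(X)/n$. □

*Proof of Theorem 1.3.* Apply Theorem 3.1 with $\epsilon/2$ in place of $\epsilon$. The bounds on $\nu(L)$ in the two cases differ by the factor $(2-\epsilon/2)\ln n$. By Lemma 3.1, the resulting bounds on $\omega$, and also those on $\tilde\omega$, differ by the factor $(2-\epsilon/2-o(1))\ln n$. By (14), this factor equals $(1-\epsilon/4-o(1))\ln N$.

An algorithm as in (a), (b) or (c), applied to $L$, $A_L$ or $\tilde A_L$ respectively, would therefore decide the problem of Theorem 1.1 in time $m^{O(\ln\ln m)}$. This contradicts (H). □

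## 4. Comparison with known approximation results

### 4.1. RELATIVE ACCURACY AND THE DIAMETER

Nesterov [19] obtained relative accuracy $1-1/(e\ln n)$ for central sections. Nemirovski, Roos and Terlaky [18] studied intersections of concentric ellipsoidal cylinders, and for (2) their ratio is $2\ln(2n)$. Theorem 1.3 shows that, under (H), this leading constant cannot be improved by any polynomial-time method.

**COROLLARY 4.1.** *Assume (H), and fix $\epsilon\in(0,1)$. No deterministic polynomial-time algorithm*

*(a) gives an implementable approximation of (1) with relative accuracy $1-1/((2-\epsilon)\ln n)$, even for $Q=-I$ and $\mathbf c=\mathbf o$;*

*(b) approximates the Euclidean diameter of $P$ with ratio $\sqrt{(2-\epsilon)\ln n}$.*

*Both tasks can be done in polynomial time, for large $n$, if $2-\epsilon$ is replaced by $2+\epsilon$.*

*Proof.* Let $\omega=\max_{\mathbf x\in P}\|\mathbf x\|_2^2$. In (a) we have $p^*=-\omega$ and $\bar p=0$. So $\psi$ is implementable with relative accuracy $1-1/\rho$ exactly when $\omega/\rho\leqslant-\psi\leqslant\omega$. In (b) the diameter is $2\sqrt\omega$. Now apply Theorems 1.2(a) and 1.3(a). □

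Superconstant hardness of norm maximization over polytopes goes back to Brieden [8].

### 4.2. SPECIAL CASE: BOOLEAN QUADRATIC OPTIMIZATION

Charikar and Wirth [11] obtained ratio $O(\log n)$ for (3) by truncating a random projection of the SDP solution. Theorem 1.2(b) uses the same truncation. The constant 1 comes from the sparsity of the truncation error, expressed in (11).

Under quasi-polynomial reductions, Arora et al. [2] proved hardness of the ratio $(\log n)^\gamma$ for some $\gamma>0$. Khot and Safra [16] raised the exponent to $1/6-o(1)$, and Minzer and Zheng [17] raised it to $1-o(1)$. The last two results rest on improved trade-offs between the alphabet size and the soundness of two-prover games. That trade-off matters when a block with $\Gamma$ labels is tested against all $2^\Gamma$ sign vectors. In Theorem 2.1 the number of sign vectors is polynomial in $\Gamma$, so the basic PCP theorem suffices.

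Several of our tools have precedents:

- Guruswami et al. [13] and Briët, Regev and Saket [9] impose the consistency conditions of a PCP through a linear subspace, and then distinguish basis vectors from flat vectors.
- Amplification of norm gaps by tensor products is used in [6]. See [5] for recent hardness results on the distortion of subspaces.
- Operators of the form $\Pi-\lambda(I-\Pi)$ appear in the work of Khot and O'Donnell [15].
- The hashing in Theorem 2.1 is the count sketch of [10]. Rabani and Shpilka [20] used hashing to construct hitting sets for halfspaces.

## 5. An example

Alon et al. [1] proved that $K_n=\Theta(\log n)$. The following example, together with Theorem 1.2(b), determines the constant.

**EXAMPLE 5.1.** Fix $\epsilon\in(0,1)$, and let $k=\lceil\ln^2n\rceil$. Let $G$ be an $n\times k$ matrix with independent standard Gaussian entries and rows $\mathbf g_i^\top$, and let $L$ be its range. With probability tending to one, the following three statements hold.

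1. $\|G^\top G/n-I\|=o(1)$. Indeed, the expected squared Frobenius norm of this matrix is $k(k+1)/n$.

2. $\max_i\|\mathbf g_i\|_2^2\leqslant(1+o(1))k$. This follows from the chi-square tail bound $\Pr[\|\mathbf g_i\|_2^2>k+2\sqrt{kx}+2x]\leqslant e^{-x}$ with $x=2\ln n$.

3. $\|G\mathbf y\|_\infty\geqslant\sqrt{(2-\epsilon)\ln n}-o(1)$ for all unit vectors $\mathbf y$.

To prove the third statement, note that for fixed $\mathbf y$ and large $n$, each $|\mathbf g_i^\top\mathbf y|$ exceeds $\sqrt{(2-\epsilon)\ln n}$ with probability at least $n^{-1+\epsilon/3}$. So the probability that none does is at most $\exp(-n^{\epsilon/3})$. Take a union bound over a $1/k$-net of the sphere with at most $(3k)^k$ points. By the second statement, passing from the net to the whole sphere costs $O(k^{-1/2})$.

Fix a matrix $G$ with these properties. The first and third give

$$\nu(L)\leqslant\frac{1+o(1)}{(2-\epsilon)\ln n}.$$

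On the other hand, the matrix $X=GG^\top/\max_i\|\mathbf g_i\|_2^2$ is positive semidefinite, has range $L$ and satisfies $X_{ii}\leqslant1$. By the first two statements, $\operatorname{Tr}(X)\geqslant(1-o(1))n$.

*Proof of Theorem 1.4.* The upper bound is Theorem 1.2(b). For the lower bound, apply Lemma 3.1 to Example 5.1. The SDP value for $\tilde A_L$ is at least $1-o(1)$, while $\tilde\omega\leqslant(1+o(1))/((2-\epsilon)\ln n)$. By (14),

$$K_N\geqslant(1-\epsilon/2-o(1))\ln N\qquad\text{for }N=n^2\lceil\ln n\rceil^4 .$$

The sequence $K_N$ is nondecreasing, and the logarithms of consecutive numbers $N$ of this form have ratio tending to one. So the bound extends to all $N$. Since $\epsilon$ was arbitrary, the theorem follows. □

## 6. Conclusions

Under assumption (H), the threshold for polynomial-time approximation is $2\ln n$ for quadratic forms over the cube and its central sections, and $\ln n$ for Boolean quadratic forms with zero diagonal. In each case, rounding the basic SDP relaxation attains the threshold. Stronger relaxations, such as any fixed level of a copositive hierarchy of the kind studied in [7], therefore cannot yield a polynomial-time algorithm with a better leading constant.

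We have not proved Theorem 1.3 under the weaker assumption $\mathrm P\neq\mathrm{NP}$. The only source of superpolynomial size is the tensor power of order $O(\ln\ln m)$ in Theorem 3.1. A polynomial-time version of Lemma 2.1 with flatness $(\ln m)^{-10}$ would give NP-hardness of the same thresholds.
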